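\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A Short Regret Analysis of Scheduling for\\ Information Accuracy and Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sources of unknown accuracy share an unreliable channel to a monitoring station. The station earns the accuracy of its latest update, discounted geometrically in the Age-of-Information (AoI). Gudwani (2023) gave an explicit $O(K\log T)$ bound on the regret of Explore-then-Commit (ETC) in this model, for $K$ sources and horizon $T$. We prove a slightly stronger bound from a one-step recursion and one application of Hoeffding's inequality. The same two steps improve the regret rate of $\epsilon$-greedy from $O(K^2\log^4T)$ to $O(K\log^3T+K^2)$.
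\end{abstract}

\section{Introduction}

A sensor reading is useful to a remote monitor only if it is correct and recent. These two needs can conflict, because the sensor that measures best may have the weakest link. A scheduler that knows neither the accuracy of the sensors nor the reliability of their links has to learn both while it operates.

Gudwani \cite{gudwani} formulates this task as a bandit problem whose arms are the sources. A correct update is worth $1$ on arrival, an incorrect one is worth $0$, and the value shrinks by a factor $d$ in each slot until the next arrival. Two features separate the problem from an ordinary bandit. A decision affects the rewards of later slots, and the merit of a source is a ratio of two means.

Our subject is the principal guarantee of that paper, the logarithmic regret bound for ETC \cite[Theorem 2]{gudwani}. We handle each of the two features with one linear identity.

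\subsection{Our Contributions}
\begin{enumerate}
\item[--] We give a short proof of the ETC bound for the same policy and the same exploration length, valid for every horizon and every value of its parameter $\alpha>1$. The proof also removes $\alpha$ and all lower-order terms from the bound (Theorem \ref{thm:etc}). It is contained in Section \ref{app:etc}, and Hoeffding's inequality is the only result it quotes.
\item[--] We reuse its two lemmas to obtain a better rate for $\epsilon$-greedy (Theorem \ref{thm:eps}). The finite-time inequality printed for that policy in \cite{gudwani} is false for some parameters, so we recover it only for large $T$ (Remark \ref{rem:eps}).
\end{enumerate}

\subsection{Related Work}

The only earlier proof of the ETC bound that we know of is the one in \cite{gudwani}. For each slot it considers a window of logarithmically many preceding slots. It bounds the probability that the best source is used throughout the window, bounds the reward on that event by a truncated series, and sums the resulting products. We look back only one slot, so the window, its length and the truncation error all disappear. The model, the policies, Theorem \ref{thm:oracle} and the choice of Hoeffding's inequality are taken from \cite{gudwani}.

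Bounding an age-based regret by the number of suboptimal decisions is an established idea. Fatale et al.\ \cite{fatale} do so by rearranging the schedule into a worst case, and Atay et al.\ \cite{atay} by coupling the channels. Wang et al.\ \cite{wang} treat drifting channels by a coupling and a logarithmic truncation. These reductions concern AoI itself, for which the best channel is the most reliable one. Here the best source need not be the most reliable. Our Lemma \ref{lem:drift} plays the same role and is a standard geometric drift argument \cite{meyn}.

Comparing a ratio $A/B$ with a threshold $\theta$ through the sign of $A-\theta B$ is Fieller's device \cite{fieller}. Ratio estimators also arise in budgeted bandits \cite{cayci}. Placing the threshold midway between two arms, and charging the two phases of ETC separately, are textbook steps \cite{auer,lattimore}. We claim only their combination in this model.

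\section{Problem Setup}

\subsection{System Model}

There are $K\ge2$ sources and a known factor $d\in(0,1)$. Source $k$ has an unknown delivery probability $p_k$ and an unknown accuracy $q_k$. In slot $t$ the scheduler picks a source $k(t)$, using its past observations and possibly its own randomness.

Let $P(t)$ indicate that the update is delivered, and $Q(t)$ that it is correct. Given the past and $k(t)=k$, these are independent Bernoulli variables with means $p_k$ and $q_k$. The scheduler observes $P(t)$ and $P(t)Q(t)$.

\subsection{Performance Metric}

\begin{defn}[Reward]
The AoI $a(t)$ counts the slots since the last delivery before slot $t$. The reward is $r(t)=Q(t-a(t))d^{a(t)-1}$. Equivalently,
\begin{equation}\label{eq:reward}
r(t+1)=P(t)Q(t)+d\,(1-P(t))\,r(t).
\end{equation}
\end{defn}

\begin{defn}[Cumulative regret]
If $r(t)$ is the reward of a policy $\mathcal P$ and $r^*(t)$ is that of the oracle described below, then
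\[
\R_{\mathcal P}(T)=\sum_{t=1}^T\rho_t,\qquad \rho_t=\E[r^*(t)-r(t)].
\]
\end{defn}

\begin{assumption}[Initial conditions]
The policy starts in slot $1$ without observations. The reward $r(1)\in[0,1]$ is arbitrary.
\end{assumption}

Thus $r(t)\in[0,1]$ for all $t$. The pseudocode in \cite{gudwani} starts from reward $0$ and credits each update one slot earlier than \eqref{eq:reward} does. This replaces $r(1)=0$ by $r(T+1)\ge0$ in the total reward, so our upper bounds hold under that convention too.

\subsection{Goal}
We seek explicit upper bounds on $\R_{\mathcal P}(T)$ at finite horizons.

\subsection{Oracle Policy}
The oracle knows all the parameters. It has used a single source $k^*$ since time $-\infty$, chosen to maximize the expected reward.

\section{Main Results and Discussion}

We number the theorems as in \cite{gudwani} and prove them in the appendix.

\subsection{Characterization of Oracle Policy}

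Put
\[
\beta_k=d(1-p_k)\le d,\qquad \mu_k=\frac{p_kq_k}{1-d+dp_k}\in[0,1].
\]
By \eqref{eq:reward}, the expected next reward is a weighted average of $\mu_k$ and the present reward:
\begin{equation}\label{eq:step}
\E[r(t+1)\mid \text{past},\,k(t)=k]=(1-\beta_k)\mu_k+\beta_k r(t).
\end{equation}

\begin{thm}[\cite{gudwani}]\label{thm:oracle}
If source $k$ has been used since time $-\infty$, then $\E[r(t)]=\mu_k$. Hence $k^*=\arg\max_k\mu_k$.
\end{thm}

Write $\mu=\mu_{k^*}$, so that $\rho_t=\mu-\E[r(t)]\le\mu$. As in \cite{gudwani}, the gap $\Delta=\mu-\max_{k\ne k^*}\mu_k$ is assumed positive.

\subsection{Scheduling Policies}

Both policies learn from their explore slots. Let $\overline{P}_k$ and $\overline{PQ}_k$ be the averages of $P(t)$ and $P(t)Q(t)$ over the explore slots given to source $k$ so far. Set
\[
\hat\mu_k=\frac{\overline{PQ}_k}{1-d+d\,\overline{P}_k},
\]
with $\hat\mu_k=0$ if there are no such slots. Let $\hat k$ be any maximizer of $\hat\mu_k$.

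\subsubsection{Explore-then-Commit (ETC) Policy}
The first $T_E$ slots explore the sources in round-robin order. All later slots use the resulting $\hat k$.

\subsubsection{$\epsilon$-greedy Policy}
With probability $\epsilon_t$, independently of the past, slot $t$ explores a uniformly random source. Otherwise it uses the current $\hat k$ and leaves the estimates unchanged.

\subsection{Analytical Results}

From now on, $c$ is any real number with
\begin{equation}\label{eq:c}
c\ge\frac{4K}{\Delta^2(1-d)^2}.
\end{equation}
This includes the choice made in \cite{gudwani}, which is the larger of this threshold and $-2/\ln\beta_{k^*}$. Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\caption{Regret guarantees ($\Delta$ and $d$ are fixed in $O(\cdot)$)}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Policy} & \textbf{Stated in \cite{gudwani}} & \textbf{Proved here}\\ \hline\hline
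ETC & Inequality \eqref{eq:old} & $\mu c\ln T$\\ \hline
$\epsilon$-greedy & $O(K^2\log^4T)$ & $O(K\log^3T+K^2)$\\ \hline
\end{tabular}
\end{table}

\begin{thm}[Regret of ETC]\label{thm:etc}
Let $T_E=c\ln T$, rounded up or down if it is not an integer. For every $T\ge2$,
\begin{equation}\label{eq:new}
\R_{ETC}(T)\le\mu\,c\ln T.
\end{equation}
In particular, for every $\alpha>1$ and $T\ge1$,
\begin{equation}\label{eq:old}
\R_{ETC}(T)\le\mu\Big[\alpha c\ln T\Big(1+\frac K{T^4}\Big)+\frac KT+\frac1{T^3}\Big].
\end{equation}
\end{thm}

Inequality \eqref{eq:old} is \cite[Theorem 2]{gudwani}. If the explore phase is made longer, for instance to complete a round, then \eqref{eq:new} applies with $c=T_E/\ln T$.

\begin{thm}[Regret of $\epsilon$-greedy]\label{thm:eps}
Let $\epsilon_t=\min\{1,3K(\ln^2t)/t\}$. For every $T\ge1$,
\begin{equation}\label{eq:eps}
\R_{\epsilon}(T)\le\frac{K}{1-d}\big(\ln^3T+4c+e^{c/K}\big).
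\end{equation}
\end{thm}

\noindent\textit{Proof Outline for Theorems \ref{thm:etc} and \ref{thm:eps}}:
By \eqref{eq:step}, each use of $k^*$ multiplies the expected shortfall from $\mu$ by $\beta_{k^*}\le d$. A wrong decision therefore costs at most $1/(1-d)$ over all later slots (Lemma \ref{lem:drift}). The sign of $\hat\mu_k-\theta$ is the sign of an ordinary sample mean, so Hoeffding's inequality shows that $\hat k$ is rarely wrong (Lemma \ref{lem:select}). For ETC, the reward earned by $k^*$ during exploration then pays for the entire commit phase.

\begin{remark}
The argument also closes two gaps in the original proof of \eqref{eq:old}. That proof applies Hoeffding's inequality directly to $\hat\mu_k-\hat\mu_{k^*}$, which is not an average of independent variables. It also needs the window $(t-c\ln T,t]$ to lie in the commit phase for all $t>\alpha c\ln T$, which requires $\alpha\ge2$ up to rounding.
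\end{remark}

\begin{remark}\label{rem:eps}
For a fixed instance and fixed $\alpha$, the bound in \cite[Theorem 3]{gudwani} is asymptotic to $\mu Kc\ln^4T$. Hence \eqref{eq:eps} implies it for all large $T$. It does not hold for all $\alpha$ and $T$. The lower bound in \cite[Theorem 4]{gudwani}, which contains a term linear in $T$, also fails as printed. Section \ref{app:counter} gives counterexamples to both.
\end{remark}

\section{Conclusions}

The ETC guarantee of \cite{gudwani} follows from two facts: the expected reward obeys a contracting linear recursion, and comparing an estimated index with a threshold is a linear test. The same facts give an improved rate for $\epsilon$-greedy. Lemma \ref{lem:drift} holds for every policy, so a regret bound for UCB or Thompson Sampling in this model needs only a bound on the expected number of suboptimal decisions.

\section{Appendix}

We use Hoeffding's inequality \cite{hoeffding} in the following form. Let $\overline X$ be the average of $n$ independent copies of a variable $X$ with values in an interval of length $1$, and let $u>0$. Then each of the events $\overline X\ge\E X+u$ and $\overline X\le\E X-u$ has probability at most $e^{-2nu^2}$.

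\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
By \eqref{eq:step}, $\E[r(t)]-\mu_k=\beta_k^j\,(\E[r(t-j)]-\mu_k)$ for every $j\ge1$. The right side tends to $0$ as $j\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:etc}}\label{app:etc}

\begin{lemma}\label{lem:drift}
For every policy and all integers $0\le m\le T$,
\[
\sum_{t=m+1}^T\rho_t\le\frac1{1-d}\Big(\mu+\sum_{t=m+1}^T\PP(k(t)\ne k^*)\Big).
\]
\end{lemma}

\begin{proof}
Let $\beta=\beta_{k^*}$. If $k(t)=k^*$, the conditional mean in \eqref{eq:step} equals $(1-\beta)\mu+\beta r(t)$, which is at most $1$. Otherwise it is nonnegative, so it falls short of this value by at most $1$. Taking expectations gives
\[
\rho_{t+1}\le\beta\rho_t+\PP(k(t)\ne k^*).
\]
Iterate from $\rho_{m+1}\le\mu$ and sum over $t$. The term $\mu$ and each probability receive total weight at most $1+\beta+\beta^2+\dots\le1/(1-d)$.
\end{proof}

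\begin{lemma}\label{lem:select}
If each $\hat\mu_k$ is computed from a fixed number $n_k$ of independent samples of source $k$, then
\[
\PP(\hat k\ne k^*)\le\sum_{k=1}^Ke^{-2Kn_k/c}.
\]
\end{lemma}

\begin{proof}
The bound is trivial if some $n_k=0$. Otherwise put $\theta=\mu-\Delta/2\in[0,1]$ and $u=(1-d)\Delta/2$. For a sample $(P,Q)$ of source $k$, let
\[
X_k=PQ-\theta(1-d+dP).
\]
Apart from the constant $-\theta(1-d)$, this takes the values $-\theta d$, $0$ and $1-\theta d$, which lie in an interval of length $1$. Its mean and its sample mean are
\begin{align*}
\E X_k&=(1-d+dp_k)(\mu_k-\theta),\\
\overline X_k&=(1-d+d\,\overline P_k)(\hat\mu_k-\theta).
\end{align*}
Thus $\E X_{k^*}\ge u$, and $\E X_k\le-u$ for $k\ne k^*$. If every $\overline X_k$ has the same strict sign as its mean, then $\hat\mu_{k^*}>\theta>\hat\mu_k$ for all $k\ne k^*$, and so $\hat k=k^*$. By Hoeffding's inequality, $\overline X_k$ fails to have this sign with probability at most $e^{-2n_ku^2}$. Since $u^2\ge K/c$ by \eqref{eq:c}, a union bound finishes the proof.
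\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:etc}]
The trivial bound $\R_{ETC}(T)\le\mu T$ gives \eqref{eq:old} for $T=1$, and \eqref{eq:new} for $T\le c\ln T$. So let $T\ge2$ and $T>c\ln T$, whence $T\ge T_E$. Since $c>8$, we have $T>8\ln2>5$. Therefore $\ln T>3/2$ and $T>c\ge4K/\mu$, where we used $\Delta^2\le\mu$. Each source is explored at least $n=\lfloor(c/K)\ln T\rfloor$ times.

\emph{Commit phase.} By Lemma \ref{lem:select} and $2K/c\le1/2$,
\[
\PP(\hat k\ne k^*)\le Ke^{-2\ln T+2K/c}\le\frac{2K}{T^2}\le\frac\mu T.
\]
By Lemma \ref{lem:drift} with $m=T_E$, this phase has regret at most $2\mu/(1-d)$.

\emph{Explore phase.} At least $n-1$ of its slots directly follow a use of $k^*$. By \eqref{eq:step}, each of these has expected reward at least $(1-d)\mu$. By \eqref{eq:c},
\[
n-1\ge\frac{4\ln T}{(1-d)^2}-2\ge\frac4{(1-d)^2}.
\]
So this phase has regret at most $\mu T_E-4\mu/(1-d)$.

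Adding the two phases gives $\R_{ETC}(T)\le\mu(T_E-2)\le\mu c\ln T$. This is \eqref{eq:new}, which implies \eqref{eq:old}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eps}}

\begin{proof}
Let $S_t=\sum_{s<t}\epsilon_s$. The number $n_k$ of explore slots given to source $k$ before slot $t$ is a sum of independent Bernoulli variables with means $\epsilon_s/K$. The exploration schedule does not depend on the observations, so we may condition on it, apply Lemma \ref{lem:select}, and average. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we get
\begin{align*}
\PP(k(t)\ne k^*)&\le\epsilon_t+K\prod_{s<t}\Big(1-\frac{\epsilon_s}K\big(1-e^{-2K/c}\big)\Big)\\
&\le\epsilon_t+Ke^{-S_t/c}.
\end{align*}

We sum the two terms separately. On $[1,\infty)$ the function $(\ln^2x)/x$ is unimodal with maximum $4/e^2<2/3$. Comparison with its integral gives
\[
\sum_{t=1}^T\epsilon_t\le K\ln^3T+2K.
\]
Next, $\epsilon_s=1$ for $2\le s\le8$, and $\epsilon_s$ is nonincreasing afterwards. For $t\ge3$ it follows that
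\[
S_t\ge(t-2)\epsilon_t\ge t\epsilon_t/3=\min\{t/3,\,K\ln^2t\}.
\]
Also $(K/c)\ln^2t\ge2\ln t-c/K$ by the AM--GM inequality. Hence
\begin{align*}
\sum_{t\ge1}e^{-S_t/c}&\le2+\sum_{t\ge3}\big(e^{-t/(3c)}+e^{c/K}t^{-2}\big)\\
&\le2+3c+e^{c/K}.
\end{align*}
Altogether,
\begin{equation}\label{eq:count}
\sum_{t=1}^T\PP(k(t)\ne k^*)\le K\big(\ln^3T+4+3c+e^{c/K}\big).
\end{equation}
Lemma \ref{lem:drift} with $m=0$ now gives \eqref{eq:eps}, because $\mu+4K\le Kc$.
\end{proof}

\subsection{Counterexamples for Remark \ref{rem:eps}}\label{app:counter}

Take $K=3$, $d=1/2$, all $p_k=1/2$, $q_1=1$ and $q_2=q_3=1-\eta$, where $0<\eta<1$. Then $\mu=2/3$, $\Delta=2\eta/3$ and every $\beta_k=1/4$. Under any policy, \eqref{eq:step} gives $\rho_{t+1}\ge\rho_t/4$. Since $\rho_1\ge-1$, the regret is at least $-4/3$.

Let $c$ be as in \cite{gudwani}, and write $b=c/K$ and $x=(\alpha-1)c\ln T+1$. The upper bound in \cite[Theorem 3]{gudwani} is $\mu$ times
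\begin{align*}
&x-(K-1)\frac b{b-1}\,x^{1-1/b}+c\ln T-1+\frac1T\\
&\quad+Kc\ln T\,\ln^3(T-c\ln T+1)\\
&\quad+\frac{(K-1)c^2\ln T}{T^2}\,e^{-(\ln^3x)/b}.
\end{align*}
Let $\eta\to0$, so that $b\to\infty$. Choose $T=\lceil4^b\rceil$, and choose $\alpha>1$ so that $x=2^b$. Then $\alpha c\ln T<T$ for large $b$, and the expression equals $-2^b/(b-1)+O(b^5)$. It tends to $-\infty$, so the stated upper bound fails.

Now fix $\eta$. For this instance \cite[Theorem 4]{gudwani} asserts regret at least $\eta T/2$ for every $\gamma$-consistent policy, $0<\gamma<1$. Such a policy is one that, on every instance with a unique optimal source, uses each suboptimal source $O(T^\gamma)$ times in expectation. By \eqref{eq:count}, $\epsilon$-greedy is $\gamma$-consistent, yet its regret is $O(\log^3T)$ by Theorem \ref{thm:eps}. This refutes the printed inequality, but not the logarithmic lower rate inferred from it in \cite{gudwani}, on which we make no claim.

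\end{document}
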